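# Cubic Lower Bounds for Element Substitution in Edge-Weighted Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithm ESA, the local search that Cheng and Xu proposed for constrained independence systems. On the triangulations of n planar points, it repeatedly flips a diagonal into a lighter one. We show that, over all edge weights, its worst-case number of flips is Θ(n³), even for points in convex position.

We give two constructions. The first admits a run of n³/24 − O(n²) flips, and its weights can be actual lengths. They can be measured in a fixed smooth norm arbitrarily close to the Euclidean norm, in a generic planar norm (in the sense of Baire category), or in Euclidean 3-space after an arbitrarily small lifting of the points. The second construction uses abstract weights, and every run from its initial triangulation makes n³/81 − O(n²) flips. Hence no rule for choosing the flips avoids cubic time for general weights. For exact Euclidean lengths in the plane, the worst case remains between Ω(n²) and O(n³).

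## 1 Introduction

Local search is a basic method for optimization in independence systems, and edge flipping is its best-known geometric instance. Cheng and Xu [CX95] modeled the triangulations of a planar point set as the bases of a constrained independence system. They gave two heuristics for finding a light base under arbitrary non-negative weights. One is the greedy algorithm. The other, algorithm ESA, replaces one element of the current base by a lighter one for as long as possible. They observed that ESA ends at a local optimum, but gave no bound on its number of steps.

For triangulations one might expect a quadratic bound. Lawson's algorithm [Law77] reaches the Delaunay triangulation in O(n²) flips, in whatever order they are made, because an edge that it removes never returns. For points in convex position, any two triangulations are even fewer than 2n flips apart [STT88].

We show that the answer for ESA is Θ(n³). The upper bound is a standard counting argument, and our contribution consists of two matching lower bounds. Both use points in convex position. We know of no earlier superquadratic lower bound for flips that decrease a sum of edge weights.

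The first bound concerns the longest run, and it holds for geometric weights. On n equally spaced points of a semicircle, exact Euclidean lengths allow only O(n²) improving flips. We show that an arbitrarily small change of the lengths allows about n³/24. The change can be made by lifting the points slightly out of the plane. A similar change can be made within the plane by perturbing the norm, and in fact cubic runs exist for a generic planar norm.

The second bound concerns the shortest run. For suitable abstract weights and a suitable initial triangulation, all runs have the same cubic length. Neither construction settles the case of exact Euclidean lengths in the plane.

Section 2 gives two general facts about element substitution. Section 3.1 constructs a long run under a simple condition on the weights, and Section 3.2 realizes this condition by lengths. Section 3.3 gives the instance on which every run is long. Section 4 discusses related work.

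## 2 Element substitution

Let (E, 𝒥) be an independence system in which every base has r elements, and let w assign a non-negative weight to each element. Suppose that B and B′ = (B − {e}) ∪ {e′} are bases and w(e′) < w(e). We call the passage from B to B′ an *improving substitution*, and we write it as e → e′.

A *run* of ESA is a sequence of improving substitutions that ends at a base admitting none. Every sequence of improving substitutions extends to a run. The algorithm does not prescribe which substitution to make when several are available.

The two theorems of this section are standard. We include their short proofs.

**Theorem 1** *Every run of ESA has at most r(|E| − r) substitutions.*

**Proof** Number the elements 1, …, |E| in order of non-decreasing weight. An improving substitution decreases the sum of the numbers in the base by at least one. The largest and smallest sums of r distinct numbers differ by r(|E| − r). □

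The next theorem is the diamond argument that goes back to Newman [New42]. It lets us count the steps of all runs by exhibiting one.

**Theorem 2** *Let ℱ be a family of bases that is closed under improving substitutions. Suppose that whenever two distinct bases B₁ and B₂ arise from some B ∈ ℱ by one improving substitution each, some base arises from both B₁ and B₂ by one improving substitution each. Then all runs from any given B ∈ ℱ have the same length.*

**Proof** We use induction on the weight of B. The claim is trivial if B admits no improving substitution. Otherwise, consider two runs whose first steps lead to B₁ and B₂. If B₁ = B₂, the induction hypothesis applies directly. If not, let B₃ be their common successor, and let ℓ be the length of some run from B₃. Each of B₁ and B₂ has a run of length ℓ + 1, so by induction all their runs have this length. Hence both runs from B have length ℓ + 2. □

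## 3 Long runs in triangulations

Let S be a set of n points in the plane, no three collinear. The elements are now the segments joining points of S, and the bases are the triangulations. A substitution is a *flip*: two adjacent triangles form a convex quadrilateral, and their common side is replaced by the other diagonal [CX95]. A triangulation has fewer than 3n edges, so Theorem 1 gives the following.

**Corollary 1** *For any edge weights, every run of ESA on the triangulations of n points has fewer than 3n³/2 flips.* □

From now on S is in convex position. Every diagonal of a triangulation can then be flipped, and the sides of the convex hull take part in no flip.

### 3.1 Alternating weights

Number the points 0, 1, …, n − 1 along the convex hull. For i < j, we write [i, j] for the edge joining i and j, and we call j − i its *span*. A weight function w is *alternating* if it satisfies two conditions.

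**Condition (1).** An edge of larger span has larger weight.

**Condition (2).** For each even d, the weight w[i, i + d] is strictly decreasing in i. For each odd d, it is strictly increasing in i.

Thus edges of even span become lighter as they move right, and edges of odd span become lighter as they move left. We will sweep a family of edges back and forth, changing the parity of their spans at each turn.

The sweeps are made of one operation. Suppose that a triangulation contains the sides of a polygon with vertices u, u′, z₁, …, z_h, in either cyclic orientation. Suppose also that this polygon has the *fan at u*, that is, all its diagonals in the triangulation are incident to u. Then we can perform the flips

uz₁ → u′z₂, uz₂ → u′z₃, …, uz_{h−1} → u′z_h

in this order, because uz_i lies between the triangles uu′z_i and uz_iz_{i+1} when its turn comes. The result is the fan at u′. We call this *moving the fan from u to u′*.

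Put F(n) = (n − 3)(n − 1)(n + 1)/24 for odd n, and F(n) = F(n − 1) for even n.

**Theorem 3** *For n ≥ 5 points in convex position with alternating weights, ESA has a run of at least F(n) flips.*

**Proof** If n is even, we keep the triangle with vertices 0, n − 2, n − 1 fixed and work with the first n − 1 points. So assume that n = 2K + 1.

For 1 ≤ k ≤ K, put l = K − k and r = K + k. Let X_k be the triangulation that consists of the hull sides and the following edges:

- the sides of the polygon l, l + 2, …, r, and its fan at l (just the edge [l, r] if k = 1);
- the edges [K − t, K + t] and [K − t, K + t + 1] for k ≤ t < K.

For k < K, we transform X_k into X_{k+1} by improving flips, in four steps.

*Step 1.* In the polygon l, l + 2, …, r, move the fan from l to l + 2. Then, in the polygon l + 2, l + 4, …, r, move the fan from l + 2 to l + 4. Continue as long as the polygon has at least four vertices.

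Every flip has the form [a, b] → [a + 2, b + 2] with b − a even, so it is improving by condition (2). There are (k − 1)(k − 2)/2 flips. Afterwards the polygon l, l + 2, …, r has the fan at r.

*Step 2.* The edge [l, r + 1] is present, so the polygon l, l + 2, …, r, r + 1 also has the fan at r. Move this fan to r + 1. The flips are

[a, r] → [a + 2, r + 1] for a = l, l + 2, …, r − 4.

Each of these k − 1 flips decreases the span by one, so it is improving by condition (1).

*Step 3.* We perform one stage for each s = r, r − 2, …, l + 2. At the start of stage s, the polygon l, l + 2, …, s, s + 1 has the fan at s + 1. For s = r this holds by Step 2.

First flip [s − 2, s] → [s − 1, s + 1]. This is possible because [s − 2, s + 1] is present. It moves an edge of even span to the right, so it is improving.

The polygon l, l + 2, …, s − 2, s − 1, s + 1 now has the fan at s + 1. Move this fan to s − 1. The flips are

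[a, s + 1] → [a − 2, s − 1] for a = s − 2, s − 4, …, l + 2.

They move edges of odd span to the left, so they are improving. They also establish the starting condition of the next stage.

Stage s has (s − l)/2 flips, so Step 3 has k(k + 1)/2 flips in all. At its end, the edges [s − 1, s + 1] and [l, s + 1] are present for every s = l + 2, l + 4, …, r.

*Step 4.* The edge [l − 1, r + 1] has been present throughout. Hence the polygon l − 1, l, l + 1, l + 3, …, r + 1 has the fan at l. Move this fan to l − 1. The flips are

[l, b] → [l − 1, b − 2] for b = r + 1, r − 1, …, l + 3.

Each of these k flips decreases the span by one. The resulting triangulation is X_{k+1}.

The four steps use

(k − 1)(k − 2)/2 + (k − 1) + k(k + 1)/2 + k = k(k + 1)

flips. The sum over k = 1, …, K − 1 is (K − 1)K(K + 1)/3 = F(n). □

For example, when n = 7 we start with the diagonals [2,4], [2,5], [1,5], [1,6]. The eight flips are

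[2,4] → [3,5], [2,5] → [1,3], [1,5] → [3,6], [3,5] → [4,6],

[3,6] → [1,4], [1,3] → [2,4], [1,6] → [0,4], [1,4] → [0,2].

### 3.2 Lengths that alternate

We write |v| for the Euclidean length of v. Consider the points

v_i = (cos(iπ/n), sin(iπ/n)), 0 ≤ i < n.

The Euclidean length of [i, j] depends only on its span and increases strictly with it. Under these weights, every improving flip decreases the sum of the spans, so every run has fewer than n² flips.

However, condition (1) already holds, and condition (2) only breaks ties. Theorem 3 therefore applies after an arbitrarily small change of the lengths. Our first way of making this change is to give the points heights, as in the triangulation of a terrain.

**Theorem 4** *Let n ≥ 5. Lift each point v_i above to the height (−1)^i η√i, and let the weight of an edge be the Euclidean distance between its lifted endpoints in ℝ³. For every sufficiently small η > 0, these weights are alternating. Hence ESA has a run of at least F(n) flips.*

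**Proof** Condition (1) holds for small η by continuity. The squared weight of [i, i + d] is the sum of a term depending only on d and the term

η²(√(i + d) − √i)² if d is even, or η²(√(i + d) + √i)² if d is odd.

The first expression is strictly decreasing in i, and the second is strictly increasing. This is condition (2). □

The second way stays in the plane. On a regular polygon, chords of even span and chords of odd span have different directions, so a norm can treat them differently. We regard directions as angles modulo π.

**Lemma 1** *Let n ≥ 5, and let I be an open interval of directions of length less than π. There are n points on the unit circle and a smooth π-periodic function g, supported in a compact subset of I, with the following properties. Every edge e has its direction θ(e) in I. For every sufficiently small τ > 0, the weights |e|(1 + τg(θ(e))) are alternating.*

**Proof** Choose θ₀ and δ > 0 such that [θ₀, θ₀ + 2nδ] ⊂ I. Place point i on the unit circle at the angle θ₀ − π/2 + 2iδ. The edge [i, j] then has length 2 sin((j − i)δ) and direction θ₀ + (i + j)δ. Since nδ < π/2, the length increases strictly with the span.

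Choose a smooth g with compact support in I such that

g(θ₀ + sδ) = (−1)^{s+1} s for s = 1, …, 2n − 3.

Condition (1) holds for small τ. For the edge [i, i + d] we have s = 2i + d, which has the parity of d. So the value of g decreases with i when d is even and increases with i when d is odd. This is condition (2). □

We need one fact from calculus. In polar coordinates (ρ, θ), the Hessian of the function ρf(θ) has eigenvalue 0 in the radial direction and eigenvalue (f + f″)/ρ in the perpendicular direction. So this function is locally convex wherever f + f″ > 0. If f is positive, smooth and π-periodic, and f + f″ > 0 everywhere, then ρf(θ) is a strictly convex norm that is smooth away from the origin.

Call a planar norm *slow* if, for every n ≥ 5, some set of n points in convex position has alternating edge lengths in that norm. By Corollary 1 and Theorem 3, the worst-case length of a run of ESA in a slow norm is Θ(n³).

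The planar norms form a complete metric space under the distance

sup_{v ≠ 0} |log N(v) − log N′(v)|.

A property holds for a *generic* norm if it holds on a countable intersection of dense open subsets of this space. Such an intersection is dense by Baire's theorem.

**Theorem 5**

1. *For every ε > 0, there is a slow, smooth, strictly convex norm N such that (1 − ε)|v| ≤ N(v) ≤ (1 + ε)|v| for all v.*
2. *A generic planar norm is slow.*

**Proof** For the first statement, assume that ε < 1. For each n ≥ 5, apply Lemma 1 to I_n = (2^{−n−1}, 2^{−n}) to obtain a function g_n. Choose τ_n > 0 small enough for the lemma, and so small that τ_n g_n and its derivatives up to order n are bounded in absolute value by ε2^{−n}. Put

f = 1 + Σ_{n ≥ 5} τ_n g_n.

This series converges uniformly, and so does each series of derivatives. Thus f is smooth. Moreover |f − 1| ≤ ε/16 and |f″| ≤ ε/16, so f + f″ > 0. Hence N = ρf(θ) is a smooth, strictly convex norm within the stated bounds. The intervals I_n are disjoint, so f = 1 + τ_n g_n on I_n. By Lemma 1, N is slow.

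For the second statement, let U_n be the set of norms in which some n points in convex position have alternating edge lengths. For a fixed point set, this property is a finite list of strict inequalities. Hence U_n is open. It remains to show that U_n is dense.

A norm is the supremum of the absolute values of the linear functionals in its dual unit ball. Taking a finite net of these functionals, we can approximate it arbitrarily well by a norm of the form

M(v) = max_{1 ≤ j ≤ h} (λ_j(v)² + η|v|²)^{1/2},

where the λ_j are linear and η > 0. The plane is covered by h closed cones, on each of which one term attains the maximum. One of these cones has an interior point.

A linear change of coordinates preserves convex position and the distance between norms. So we may assume that M(v) = |v| whenever the direction of v lies in some open interval I of length less than π. Take g from Lemma 1, and put

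M_τ(v) = M(v) + τ|v|g(θ(v)) for v ≠ 0, and M_τ(0) = 0.

For small τ > 0, this function is even, positively homogeneous, and positive away from the origin. It is also convex near every nonzero vector. For directions in I this follows from 1 + τ(g + g″) > 0, and near every other direction M_τ equals M.

Thus M_τ is convex on every line that misses the origin, and by continuity it is convex on every line. So it is a norm. By Lemma 1 it belongs to U_n for small τ, and it tends to M as τ → 0. Hence U_n is dense. Every norm in the intersection of the sets U_n is slow. □

**Remark.** The norm in the first statement is chosen once and serves for all n. Therefore a subcubic bound for Euclidean lengths cannot follow from the triangle inequality, smoothness and strict convexity alone.

### 3.3 An instance on which every run is long

Theorem 3 leaves open whether a good choice of flips always gives a short run. We now show that for general weights it does not.

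**Theorem 6** *For every sufficiently large n and every set of n points in convex position, there are edge weights satisfying the triangle inequality, and an initial triangulation, such that every run of ESA has n³/81 − O(n²) flips.*

The construction repeats the same m² flips between two chains A and B of m + 1 vertices each. A third chain Y makes the repetition possible, and only three of its vertices are used up in each repetition.

**The polygon.** Let m ≥ 2 and k ≥ 1. Label n = 2m + 3k + 4 points in cyclic order as

x, a_m, …, a₁, a₀, b₀, b₁, …, b_m, p_{k+1}, r_k, q_k, p_k, …, r₁, q₁, p₁.

Let A and B be the sets of vertices a_i and b_j, respectively. Let Y be the set of vertices p_t, q_t and r_t.

Let H be the graph formed by the hull sides and the following edges, for all values of the indices:

- a_ib_j and xa_i;
- xb₀ and xb_m;
- yx and yb_m for every y ∈ Y;
- q_tb_j and r_tb_j;
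- p_ta₀, p_ta_m, q_ta₀ and r_ta_m.

**The weights.** The weights do not depend on the index t, so we omit it. They decrease strictly along the list

rb_m, pa_m, xb_m, pa₀, qx, pb_m, qa₀, xb₀, ra_m, px. (1)

They also decrease strictly along the list

L_m, L_{m−1}, …, L₁, qb₀, rx, (2)

where L_h stands for the sequence

qb_h, rb_{h−1}, (a_mb_h, a_{m−1}b_{h+1}, …, a_hb_m), xa_{h−1}, (a_hb₀, a_{h−1}b₁, …, a₀b_h).

Every edge of H that is not a hull side occurs in these lists, and no edge occurs twice. So the requirements are consistent. We choose the weights of all edges of H in [1, 2), and give every other edge the weight 2. The triangle inequality then holds.

**The regular flips.** We call the flips in the following table *regular*. Here 1 ≤ i, j ≤ m, and p, q, r, p′ stand for p_t, q_t, r_t, p_{t+1}. Each row applies to every t for which its vertices exist. By (1) and (2), all regular flips are improving.

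| Row | Flip | Triangles removed |
|---|---|---|
| 1 | pa_m → xb_m | pa_mx, pa_mb_m |
| 2 | a_ib_m → xa_{i−1} | a_ib_mx, a_ia_{i−1}b_m |
| 3 | xb_m → pa₀ | xb_mp, xb_ma₀ |
| 4 | pb_m → qa₀ | pb_mq, pb_ma₀ |
| 5 | pa₀ → qx | pa₀q, pa₀x |
| 6 | a₀b_j → qb_{j−1} | a₀b_jq, a₀b_{j−1}b_j |
| 7 | qa₀ → xb₀ | qa₀x, qa₀b₀ |
| 8 | qb_j → rb_{j−1} | qb_jr, qb_{j−1}b_j |
| 9 | qb₀ → rx | qb₀r, qb₀x |
| 10 | xa_{i−1} → a_ib₀ | xa_{i−1}a_i, xa_{i−1}b₀ |
| 11 | xb₀ → ra_m | xb₀r, xb₀a_m |
| 12 | rb_{j−1} → a_mb_j | rb_{j−1}a_m, rb_{j−1}b_j |
| 13 | a_ib_{j−1} → a_{i−1}b_j | a_ia_{i−1}b_{j−1}, a_ib_{j−1}b_j |
| 14 | rb_m → p′a_m | rb_mp′, rb_ma_m |
| 15 | ra_m → p′x | ra_mp′, ra_mx |

Call the triangles xb_mq_t and xb_mr_t *forbidden*. Let ℱ be the family of triangulations that use only edges of H and contain no forbidden triangle.

**Lemma 2** *Every improving flip of a triangulation in ℱ is regular, and its result is in ℱ.*

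**Proof** The removed edge lies in H. The inserted edge is lighter, so it lies in H too. Thus the four vertices of the flip form a clique of H, and the weights determine the direction of the flip.

We list all cliques of size four. Each of A, B and Y induces a path in H. A clique therefore has at most two vertices in each of these sets, and two such vertices are consecutive.

*Case 1: it contains a_{i−1} and a_i.* Since m ≥ 2, their common neighbors are x and the vertices of B. The other two vertices are {b_{j−1}, b_j}, {x, b_m} or {x, b₀}. These give rows 13, 2 and 10.

*Case 2: it contains b_{j−1} and b_j, and at most one vertex of A.* The common neighbors of b_{j−1} and b_j are the vertices of A and all vertices q_t and r_t. The other two vertices are {q, a₀}, {r, a_m} or {q, r}. These give rows 6, 12 and 8.

*Case 3: it contains two vertices of Y, and at most one from each of A and B.*

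- The common neighbors of p and q are a₀, b_m and x. We obtain rows 4 and 5 and the clique {p, q, x, b_m}.
- The common neighbors of q and r are x and the vertices of B. We obtain row 9 and the clique {q, r, x, b_m}.
- The common neighbors of r and p′ are a_m, b_m and x. We obtain rows 14 and 15 and the clique {r, p′, x, b_m}.

*Case 4: it contains x and one vertex from each of A, B and Y.* Its vertex in B is b₀ or b_m. With b₀ we obtain rows 7 and 11. With b_m we obtain rows 1 and 3 and the cliques {q, a₀, x, b_m} and {r, a_m, x, b_m}.

Five types of clique are not in the table. By (1) and (2), their improving flips are, in the order found above,

qx → pb_m, qb_m → rx, rb_m → p′x, xb_m → qa₀, xb_m → ra_m.

The first, second and fourth remove the triangle xb_mq. The other two remove xb_mr. So none of them is available in a triangulation of ℱ.

Finally, the quadrilateral of a regular flip never contains all three vertices of a forbidden triangle. Hence a regular flip creates no forbidden triangle. □

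**Lemma 3** *All runs from a given triangulation in ℱ have the same length.*

**Proof** No triangle occurs in two different rows of the last column of the table. Triangles of the same form occur in the pairs of rows (2,3), (2,13), (6,7), (6,13), (8,9), (10,11) and (12,14), and in each pair they are kept apart by the ranges 1 ≤ i, j ≤ m. Within one row, either removed triangle determines the removed edge.

Consider two different improving flips of a triangulation in ℱ. They remove different edges, and they are regular by Lemma 2. Therefore they remove no common triangle. Each remains available after the other is made, and both orders give the same triangulation. By Lemma 2, ℱ is closed under improving flips, so Theorem 2 applies. □

**Proof of Theorem 6** For 1 ≤ t ≤ k + 1, let T_t be the triangulation formed by the hull sides and the following edges:

- the edges from x to p₁, q₁, r₁, …, p_t;
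- the edges from b_m to p_t, q_t, r_t, …, p_{k+1};
- the edge p_ta_m;
- all edges a_ib_m and all edges a₀b_j.

It uses only edges of H and does not contain xb_m, so T_t ∈ ℱ.

For t ≤ k, we transform T_t into T_{t+1} by going through the table from top to bottom.

1. Apply row 1, then row 2 for i = m, …, 1, and then row 3. Now x is joined to all of A, and the triangles xa₀p and a₀b_mp are present.
2. Apply rows 4 and 5. The triangles xa₀q and a₀b_mq are now present.
3. Apply row 6 for j = m, …, 1, and then row 7. Now q is joined to all of B, and the triangles xa₀b₀ and xb₀q are present.
4. Apply row 8 for j = m, …, 1, and then row 9. Now r is joined to all of B, and the triangle xb₀r is present.
5. Apply row 10 for i = 1, …, m, and then row 11. Now b₀ is joined to all of A, and the triangles xa_mr and a_mb₀r are present.
6. Apply row 12 for j = 1, …, m. Now a_m is joined to all of B.
7. For j = 1, …, m in turn, apply row 13 for i = m, …, 1. Each pass moves the fan over A from b_{j−1} to b_j. At the end, all edges a_ib_m and a₀b_j are present again.
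8. Apply rows 14 and 15. The result is T_{t+1}.

This takes m² + 5m + 9 flips. From T_{k+1}, the first of these eight steps takes another m + 2 flips. No regular flip is available after that, since there is no vertex q_{k+1}, and so the run ends by Lemma 2. By Lemma 3, every run from T₁ has exactly

k(m² + 5m + 9) + m + 2

flips.

Given a large n, choose m among ⌊n/3⌋, ⌊n/3⌋ + 1 and ⌊n/3⌋ + 2 so that 3 divides n − 4 − 2m. Put k = (n − 4 − 2m)/3. Then m = n/3 + O(1) and k = n/9 + O(1), so the number of flips is within O(n²) of n³/81. □

**Remark.** Theorem 6 covers every rule for selecting an improving flip, including randomized rules and rules with unlimited computing power. Yet the final triangulation can be reached from T₁ by fewer than 2n flips if the weight is allowed to increase along the way.

## 4 Conclusion and related work

For arbitrary edge weights, the worst-case number of flips made by ESA is Θ(n³), whichever rule selects the flips. For lengths in a generic planar norm, and for Euclidean lengths of lifted points in ℝ³, the worst-case length of the longest run is also Θ(n³).

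We have not determined the worst case for exact Euclidean lengths in the plane. It is O(n³) by Corollary 1. It is Ω(n²): place the points on a semicircle with strictly decreasing gaps, and apply the sweep of Step 1 of Theorem 3 to the whole polygon. Every flip [a, b] → [a + 1, b + 1] then shortens an edge. We also do not know whether Theorem 6 holds for lengths in some planar norm.

The closest earlier lower bounds that we know concern flip distance. Hurtado, Noy and Urrutia [HNU99] showed that Ω(n²) flips can be needed to pass between two triangulations. Their sweep between two chains is the pattern of row 13. Bose, Lubiw, Pathak and Verdonschot [BLPV18] used repeated sweeps of this kind to obtain an Ω(n³) bound for triangulations of non-convex polygons whose edges carry labels. Neither result involves weights. In our instances the edges are unlabelled and the flip distance is linear, so the cubic cost in Theorem 6 comes entirely from the requirement that every flip improve.

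Step 1 of Theorem 3 follows the familiar longest chain of the Tamari lattice. Studying a distance problem for generic norms follows Matoušek's work on unit distances [Mat11].
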